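\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\title{Matrix-Decoupled Concentration by a Single Induction:\\ A Coupling-Free Proof for Autoregressive Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score of an autoregressively generated sequence is a function of many dependent variables. Li recently proved a McDiarmid-type inequality for such functions, with variance proxy $\|(I-H)^{-1}\vc\|_2^2$, where $\vc$ lists the sensitivities of the function and $H$ lists the influences of earlier tokens on later transition kernels. That proof has two laborious parts: (i) it couples entire future trajectories, and (ii) it tracks how one disagreement spreads through all later steps. We give a proof that needs neither. Averaging out the last token deletes the last entry of $(I-H)^{-1}\vc$ and leaves the other entries unchanged. The inequality then follows from Hoeffding's lemma by induction on the length, with the same hypotheses and the same constant.
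\end{abstract}

\section{Introduction}\label{sec:intro}

A language model draws tokens $X_1,\dots,X_N$ one after another, each from a distribution that may depend on everything drawn before, and a reward function $f$ scores the result $\X$. Li's Matrix-Decoupled Concentration theorem \cite[Theorem 3.1]{li} controls the fluctuations of this score:
\begin{equation}\label{eq:tail}
\PP\bigl(|f(\X)-\E f(\X)|\ge t\bigr)\le 2\exp\left(-\frac{2t^2}{\|(I-H)^{-1}\vc\|_2^2}\right).
\end{equation}
Here $c_i$ bounds the effect of token $i$ on $f$, and $H_{i,j}$ is its largest effect, in total variation, on the kernel that generates token $j$.

For independent tokens, \eqref{eq:tail} is McDiarmid's inequality \cite{mcdiarmid}. Its extensions to dependent sequences include those based on transportation inequalities \cite{marton,dgw,bb} and those based on martingales \cite{paulin,kr,dedeckerfan,doukhanfan}. In particular, Paulin \cite{paulin} and Kontorovich and Raginsky \cite[Theorem 4.2]{kr} obtain variance proxies of the form $\|M\vc\|_2^2$, where the matrix $M$ bounds the effect of one token on the law of the whole future. To reach \eqref{eq:tail} along these lines, one must derive such an $M$ from the one-step matrix $H$. In \cite{li} this takes two stages.

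The first stage is a \textbf{coupling of futures}. Two prefixes that differ in one token are continued jointly up to time $N$, with an optimal coupling at each step. The second is a \textbf{multi-step estimate}. The two continuations may come to differ in many places, so one interpolates between them, derives a system of inequalities for the probabilities of disagreement, and solves it.

We avoid both stages by only ever averaging over the last token, which has no future. The tools are classical. Integrating out one variable at a time is a standard way to bound Laplace transforms on product spaces \cite{ledoux}. Djellout, Guillin and Wu use it for a function of the final state of a Markov chain \cite[Proposition 2.10]{dgw}. Closest to our argument, Blower and Bolley remark, without giving details, that their bound for weakly dependent sequences \cite[Theorem 3.1]{bb} can be proved by induction on the dimension. Our estimate \eqref{eq:step} is the one-site estimate of Dobrushin's method \cite{dobrushin,follmer}, often called the dusting lemma. Related backward estimates appear in \cite{fm,dedeckerfan,doukhanfan}.

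The theorem is Li's. This note contributes the following:
\begin{itemize}[leftmargin=*]
\item \textbf{An Invariant.} Averaging out the last token is one step of back-substitution in the triangular system $\vb=\vc+H\vb$. The remaining entries of the solution do not change, so the desired bound can serve as its own induction hypothesis.
\item \textbf{A Short Complete Proof.} This gives \eqref{eq:tail} for every $H$ and $\vc$ in a few lines. The only inputs are Markov's inequality and two standard facts about functions of one variable, both proved in the Appendix.
\end{itemize}

\section{Problem Setup and Preliminaries}\label{sec:setup}

We work in the setting of \cite{li}. Fix a finite alphabet $\A$, and write $x_{1:j}=(x_1,\dots,x_j)$. For each $j\le N$ and each $x\in\A^{j-1}$, a probability measure $p_j(\cdot\mid x)$ on $\A$ is given. The sequence $\X=(X_1,\dots,X_N)$ has law
\[
\PP(\X=x)=\prod_{j=1}^N p_j(x_j\mid x_{1:j-1}).
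\]

\begin{condition}[Sensitivity Vector]\label{cond:lip}
The function $f:\A^N\to\R$ and the vector $\vc\in[0,\infty)^N$ satisfy $|f(x)-f(y)|\le c_i$ whenever $x$ and $y$ differ only in coordinate $i$.
\end{condition}

By changing coordinates one at a time, this is equivalent to the condition $|f(x)-f(y)|\le\sum_i c_i\mathbf{1}_{\{x_i\ne y_i\}}$ used in \cite{li}.

\medskip
\noindent\textbf{Two One-Variable Facts.} For probability measures $\mu,\nu$ on $\A$ and $h:\A\to\R$, put $\mu[h]=\sum_a\mu(a)h(a)$ and $\dTV(\mu,\nu)=\frac12\sum_a|\mu(a)-\nu(a)|$. If $h$ takes its values in an interval of length $r$, then
\begin{align}
|\mu[h]-\nu[h]|&\le r\,\dTV(\mu,\nu),\label{eq:tv}\\
\mu[e^{\lambda h}]&\le \exp\bigl(\lambda\mu[h]+\lambda^2r^2/8\bigr)\qquad(\lambda\in\R).\label{eq:hoeffding}
\end{align}
The second inequality is Hoeffding's lemma \cite{hoeffding}.

\section{Matrix-Decoupled Concentration by Induction}\label{sec:main}

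\subsection{The Interdependence Matrix and Its Triangular System}

For $i<j$, let
\[
H_{i,j}=\max\Bigl\{\dTV\bigl(p_j(\cdot\mid x),\,p_j(\cdot\mid y)\bigr):\ x,y\in\A^{j-1}\text{ agree outside coordinate }i\Bigr\},
\]
and let $H_{i,j}=0$ for $i\ge j$. The matrix $I-H$ is triangular with unit diagonal, and $\vb=(I-H)^{-1}\vc$ is the unique solution of
\begin{equation}\label{eq:system}
b_i=c_i+\sum_{j=i+1}^{N}H_{i,j}\,b_j\qquad(1\le i\le N).
\end{equation}

\subsection{The Concentration Theorem}

\begin{theorem}[Matrix-Decoupled Concentration, Li \cite{li}]\label{thm:main}
Assume Condition \ref{cond:lip}, and let $\vb=(I-H)^{-1}\vc$. For every $t>0$,
\[
\PP\bigl(|f(\X)-\E f(\X)|\ge t\bigr)\le 2\exp\left(-\frac{2t^2}{\|\vb\|_2^2}\right).
\]
\end{theorem}

If $\vb=0$, then $\vc=0$ and $f$ is constant, so the bound holds with its right side read as $0$.

\begin{proof}
We show by induction on $N$ that, for all $f$ and $\vc$ satisfying Condition \ref{cond:lip},
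\begin{equation}\label{eq:mgf}
\E e^{\lambda f(\X)}\le\exp\Bigl(\lambda\,\E f(\X)+\frac{\lambda^2}{8}\sum_{i=1}^N b_i^2\Bigr)\qquad(\lambda\in\R).
\end{equation}
For $N=0$, the function $f$ is a constant and equality holds. Let $N\ge1$. For $x\in\A^{N-1}$, put
\[
\mu_x=p_N(\cdot\mid x),\qquad f_x=f(x,\cdot),\qquad g(x)=\mu_x[f_x].
\]
Each $f_x$ takes its values in an interval of length $c_N$, and $c_N=b_N$ by \eqref{eq:system}.

\emph{Step 1: Back-Substitution.} If $x,y\in\A^{N-1}$ differ only in coordinate $i$, then Condition \ref{cond:lip} and \eqref{eq:tv} give
\begin{equation}\label{eq:step}
|g(x)-g(y)|\le\bigl|\mu_x[f_x-f_y]\bigr|+\bigl|\mu_x[f_y]-\mu_y[f_y]\bigr|\le c_i+H_{i,N}\,b_N=:c_i'.
\end{equation}
The first $N-1$ equations of \eqref{eq:system} read $b_i=c_i'+\sum_{j=i+1}^{N-1}H_{i,j}b_j$. This is exactly the system \eqref{eq:system} for the sequence $\X'=X_{1:N-1}$ and the sensitivity vector $\vc'$ of $g$. The induction hypothesis therefore applies to $g(\X')$ with the same numbers $b_1,\dots,b_{N-1}$.

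\emph{Step 2: Averaging the Last Token.} Apply \eqref{eq:hoeffding} to each $f_x$, and then the induction hypothesis:
\[
\E e^{\lambda f(\X)}=\E\,\mu_{\X'}\bigl[e^{\lambda f_{\X'}}\bigr]
\le e^{\lambda^2b_N^2/8}\,\E e^{\lambda g(\X')}
\le\exp\Bigl(\lambda\,\E g(\X')+\frac{\lambda^2}{8}\sum_{i=1}^N b_i^2\Bigr).
\]
Since $\E g(\X')=\E f(\X)$, this proves \eqref{eq:mgf}.

\emph{Step 3: The Tails.} By Markov's inequality and \eqref{eq:mgf} at $\lambda=\pm s$ with $s>0$, each of the two tails has probability at most $\exp(-st+s^2\|\vb\|_2^2/8)$. Take $s=4t/\|\vb\|_2^2$.
\end{proof}

The same triangular system turns the theorem into explicit bounds. Write $\|H\|_q$ for the operator norm of $H$ on $\ell_q$.

\begin{corollary}[Norm Bounds]\label{cor:norm}
If $\|H\|_q\le\theta<1$ for some $q\in[1,\infty]$, then $\|\vb\|_q\le\|\vc\|_q/(1-\theta)$.
\end{corollary}

\begin{proof}
From $\vb=\vc+H\vb$ we get $\|\vb\|_q\le\|\vc\|_q+\theta\|\vb\|_q$.
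\end{proof}

Finiteness of the alphabet is not needed. The proof of Theorem \ref{thm:main} applies to probability kernels on any measurable space and to bounded measurable $f$, with integrals in place of sums and a supremum in the definition of $H$.

\section{Comparisons with Earlier Proofs}\label{sec:comparison}

When $H=0$, the argument above is the usual inductive proof of McDiarmid's inequality. Dependence adds one term to it, the second summand in \eqref{eq:step}. We compare this with three other routes.

\begin{enumerate}[leftmargin=*]
\item \textbf{Coupling of Futures.} For each time $k$, prefix and pair of tokens, Li \cite{li} constructs a coupled pair of trajectories and identifies its marginals. Hybrid histories then give inequalities $(I-H^\top)\mathbf v\le\mathbf e_k$ for the vector $\mathbf v$ of disagreement probabilities. These are solved using the positivity of the Neumann series, and a further recursion along the Doob martingale bounds the Laplace transform. In our proof the two histories under comparison differ in one coordinate, so the definition of $H$ applies directly. The coupling, the hybrids and the system of inequalities all disappear.

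\item \textbf{Iterated Oscillation Estimates.} A proof without coupled trajectories can also be assembled from earlier results. The martingale bound \cite[Theorem 4.2]{kr} reduces the problem to the oscillations of $\E[f(\X)\mid X_{1:k}]$. After splitting off the direct dependence of $f$ on $x_k$, one can use the loss-of-memory theorem of Fern\'andez and Maillard \cite[Theorem 5.3]{fm}, which bounds the oscillation of an average over a block by sums of powers of a truncated influence matrix. This route still needs a multi-step estimate, followed by the Azuma--Hoeffding inequality. The arguments of \cite{dedeckerfan,doukhanfan} for contractive recursions likewise bound all the conditional expectations first and then treat the martingale. Unrolling our induction would produce the same conditional expectations. Because $b_1,\dots,b_{N-1}$ are preserved, however, we need no formula for the effect of several averages, no matrix powers and no separate martingale inequality.

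\item \textbf{Transportation Inequalities.} The proofs of \cite[Corollary 2.6]{dgw} and \cite[Theorem 3.1]{bb} use a sequential coupling, the chain rule for relative entropy and Bobkov--G\"otze duality. These results, including the one for which Blower and Bolley suggest an induction, use one Lipschitz constant for all coordinates and summarize the influences by a scalar. They do not give \eqref{eq:tail}, for which the induction must carry the whole vector $\vb$.
\end{enumerate}

\section{Application to Markov Chains, Trees and Language Models}\label{sec:applications}

The explicit bounds of \cite{li} are the cases $q=2$, $q=\infty$ and $q=1$ of Corollary \ref{cor:norm}.

\begin{proposition}[Explicit Variance Proxies \cite{li}]\label{prop:apps}
The variance proxy in Theorem \ref{thm:main} obeys the following bounds.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $H_{i,j}\le\varphi_{j-i}$ for $i<j$, where $\varphi_k\ge0$ and $S=\sum_k\varphi_k<1$, then $\|\vb\|_2^2\le\|\vc\|_2^2/(1-S)^2$. For a Markov chain with Dobrushin coefficient $\alpha<1$, one can take $S=\alpha$.
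\item Suppose each kernel depends only on the parent token in a directed forest, with influence at most $\alpha$. If every vertex has at most $D$ children, $\alpha D<1$ and all $c_i=1$, then $\|\vb\|_2^2\le N/(1-\alpha D)^2$.
\item If every column of $H$ sums to at most $\alpha<1$ and $\vc=(0,\dots,0,c_N)^\top$, then $\|\vb\|_2^2\le c_N^2/(1-\alpha)^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i), the $k$th superdiagonal of $H$ is a weighted shift of norm at most $\varphi_k$, so $\|H\|_2\le S$. For a Markov chain only the first superdiagonal is nonzero, and its entries are at most $\alpha$. In (ii), the row sums give $\|H\|_\infty\le\alpha D$, and $\|\vb\|_2^2\le N\|\vb\|_\infty^2$. In (iii), $\|H\|_1\le\alpha$ and $\|\vb\|_2\le\|\vb\|_1$. Apply Corollary \ref{cor:norm} in each case.
\end{proof}

\begin{remark}[Terminal Rewards]
In case (iii), $f$ takes its values in an interval of length $c_N$. One application of \eqref{eq:hoeffding} to the law of $\X$ already gives the proxy $c_N^2$, with no assumption on $H$.
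\end{remark}

\section{Conclusion and Future Work}

Li's inequality follows from one induction, because averaging out tokens from last to first performs back-substitution in $\vb=\vc+H\vb$. The proof takes the worst case over histories in \eqref{eq:step}. It leaves open the question, raised in \cite{li}, of how far $H$ can be replaced by influences averaged over the history.

\section*{Appendix: Proof of the One-Variable Facts}

Both arguments are standard. Let $m$ be the midpoint of an interval of length $r$ containing the values of $h$, so that $|h-m|\le r/2$.

\begin{proof}[Proof of \eqref{eq:tv}]
Since $\mu$ and $\nu$ have the same total mass,
\[
|\mu[h]-\nu[h]|=\Bigl|\sum_a\bigl(\mu(a)-\nu(a)\bigr)\bigl(h(a)-m\bigr)\Bigr|\le\frac r2\sum_a|\mu(a)-\nu(a)|=r\,\dTV(\mu,\nu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:hoeffding}]
The function $\psi(\lambda)=\log\mu[e^{\lambda h}]$ satisfies $\psi(0)=0$ and $\psi'(0)=\mu[h]$. Its second derivative is the variance of $h$ under the probability measure proportional to $e^{\lambda h}\mu$. This variance is at most the mean of $(h-m)^2$ under that measure, so $\psi''\le r^2/4$. Taylor's theorem gives $\psi(\lambda)\le\lambda\mu[h]+\lambda^2r^2/8$.
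\end{proof}

\end{document}
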